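# A Cut Formula for Rényi Common Entropy in Causal Graphs with Random Mechanisms and Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how simple a latent variable can be if it must explain the dependence between two variables $X,Y$ of a causal graph, possibly after conditioning on others. The graph is arbitrary but fixed, its conditional distributions are drawn uniformly from the simplex, and every alphabet size is a positive power of $n\to\infty$. For each Rényi order $0\le r<1$ and all but finitely many $\tau>0$, we determine up to $o(\log n)$ the least entropy of a latent that leaves conditional mutual information at most $n^{-\tau}$. The answer is a maximum, over sets of mechanisms, of a penalized minimum cut. It requires one of two conditions: at most one summed-out ancestor has a smaller alphabet exponent than both $X$ and $Y$, or each of $X,Y$ meets the summed-out ancestors through at most one mechanism. Without either condition, we find the asymptotics of common entropy at all orders $r\ge1$. Finally, in the same random model, we recover every observed edge and its orientation from the observed distribution with probability tending to one. Here the observed variables have $n$ states, and the latent confounders are parentless with at most $n^{1-\Omega(1)}$ joint states.

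## 1 Introduction

A causal graph tells us through d-separation which variables are conditionally independent. Constraint-based discovery algorithms invert this correspondence [1]. However, d-separation gives only a yes-or-no answer. It does not say how strong a dependence is, or how complex a hidden variable would have to be to produce it. Both quantities matter when we must choose between a causal and a spurious explanation.

Several lines of work refine d-separation. *Rank-based* methods relate the rank of a covariance or probability matrix to bottlenecks in the graph [2, 3, 4]. *Entropic* methods bound the entropy of hidden confounders and mediators [5, 6]. Work on *strong faithfulness* measures how often dependences are too weak to detect [7].

Kocaoglu, Shakkottai, Dimakis, Caramanis and Vishwanath [8] proposed to use the Rényi common entropy $G_r(X,Y)$. This is the least order-$r$ entropy of a variable that makes $X$ and $Y$ conditionally independent; the case $r=1$ is due to [9]. They drew mechanisms uniformly at random and determined $G_0$ for a direct edge, with or without a confounder. They conjectured the scaling of $G_1$ for these two graphs, and they explored numerically the tradeoff between latent entropy and residual dependence. For larger graphs they used one inequality: every separating set has entropy at least the common entropy. This leaves a basic question open. *What property of a general causal graph does common entropy measure?*

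We answer this question for their random model with large alphabets. The answer is simplest when all variables have $n$ states. Choose a set of mechanisms that carries dependence from $X$ to $Y$, and count the summed-out variables that these mechanisms involve. Let $d$ be the smallest possible count. If $0<d<\infty$, then

$$
I(X;Y)=n^{-d+o(1)},\qquad G_1(X,Y)=n^{-d/2+o(1)},\qquad 
\frac{G_r(X,Y)}{\log n}\to\Big(1-\frac{rd}{2(1-r)}\Big)_+\quad(0\le r<1).
$$

Thus common entropy has a phase transition at order $2/(d+2)$, and its location counts variables that were never observed. With unequal alphabets, bottlenecks also matter and a minimum cut enters the formula.

The main difficulty is the lower bound. It must hold for every nonnegative factorization of the joint distribution, including those chosen after seeing the mechanisms. We prove it by showing that a low-entropy factorization would give an impossibly short description of a random mechanism.

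Our contributions are the following. All of them concern uniformly random mechanisms on a fixed graph with polynomially growing alphabets.

- In Section 2, we give a graphical formula for the entropy–dependence tradeoff at every order $0\le r<1$, outside finitely many tolerance exponents. It holds under Assumption 1. This covers every graph whose alphabets are equal apart from one exception, and every confounding network between two childless variables.
- In Section 3, we treat the orders $r\ge 1$ without Assumption 1. We also find the exponent of the conditional mutual information when $0<d<\infty$.
- In Section 4, we identify the whole observed graph, including all orientations, in the presence of parentless confounders with few joint states.

**Notation:** $D=(\mathcal V,\mathcal E)$ is a fixed directed acyclic graph. The *family* of a vertex $v$ is $F_v=\{v\}\cup Pa_v$. Vertex $v$ has $n_v=n^{w_v+o(1)}$ states, where the *weight* $w_v>0$ is fixed, and $w(C)=\sum_{v\in C}w_v$. We write $H_r$ for Rényi entropy and $t_+=\max\{t,0\}$. Logarithms are natural. Limits of random quantities are in probability as $n\to\infty$, and "with high probability" means with probability tending to one.

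## 2 Rényi Common Entropy in a Causal Graph

We use the random model of [8].

**Definition 1 (Uniform generative model, UGM).** The distributions $p(\cdot\mid pa_v)$, over all vertices $v$ and parent configurations $pa_v$, are independent and uniform on the probability simplex.

Fix distinct vertices $X,Y$, a set $S\subseteq\mathcal V\setminus\{X,Y\}$, possibly empty, and a value $s$ of $S$. Put $\mu=\min\{w_X,w_Y\}$.

**Definition 2.** For $\gamma\geq0$, let

$$
G_r^{\gamma}(X,Y\mid s)=\inf\{H_r(Z): I(X;Y\mid Z)\le\gamma\}.
$$

The infimum is over finite-valued $Z$ jointly distributed with $(X,Y)\sim p(x,y\mid s)$. The Rényi common entropy is $G_r=G_r^0$.

Let $\mathcal A$ consist of $X$, $Y$, $S$ and all their ancestors. The other vertices do not affect $p(x,y\mid s)$. The vertices in $\mathcal U=\mathcal A\setminus(S\cup\{X,Y\})$ are *summed out*.

**Definition 3.** For $T\subseteq\mathcal A$, let $U_T=\mathcal U\cap\bigcup_{v\in T}F_v$. Let $\Gamma_T$ be the undirected graph on $U_T\cup\{X,Y\}$ that joins two vertices when both lie in some $F_v$ with $v\in T$.

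- $T$ is *active* if every vertex of $T\cap\mathcal U$ has a child in $T$.
- $T$ is *connecting* if $\Gamma_T$ has a path from $X$ to $Y$.
- The *cost* of $T$ is $c(T)=w(U_T)$.
- The *capacity* $\kappa(T)$ is the least weight of a subset of $U_T$ that separates $X$ from $Y$ in $\Gamma_T$. It is $\infty$ if they are adjacent.

We think of $T$ as a set of mechanisms acting together. Its cost determines the strength of its contribution to the joint distribution, and its capacity limits the rank of that contribution.

**Assumption 1.** At least one of the following holds.

(a) At most one vertex of $\mathcal U$ has weight less than $\mu$.

(b) Among the families $F_v$, $v\in\mathcal A$, that meet $\mathcal U$, at most one contains $X$ and at most one contains $Y$.

Condition (a) places no restriction on the graph. It allows $n$-state variables together with one confounder of any weight. Condition (b) places no restriction on the weights. It holds, for example, whenever $S=\emptyset$ and neither of $X,Y$ causes the other.

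**Theorem 1.** Suppose UGM and Assumption 1 hold. Let $0\le r<1$ and $\lambda=\frac{r}{2(1-r)}$. Let $\tau\in(0,\infty]$ differ from the cost of every active set, and put $n^{-\infty}=0$. Then

$$
\frac{G_r^{\,n^{-\tau}}(X,Y\mid s)}{\log n}\ \longrightarrow\ g(r,\tau):=\max_{T\text{ active},\ c(T)<\tau}\operatorname{val}(T),
$$

where

$$
\operatorname{val}(T)=\min\{\mu,\ (1+\lambda)\kappa(T)\}-\lambda c(T).
$$

The proof is in Sections A.4 and A.5. The empty set is active, so $g\geq0$. The two terms in the minimum correspond to two ways of explaining the contribution of $T$. The latent can occasionally reveal the smaller of $X$ and $Y$, or it can occasionally select a configuration of a minimum cut.

For fixed $r$, the tradeoff is a step function of $\tau$. At $r=0$ and $\tau=\infty$, the maximum is attained by $T=\mathcal A$. By the moralization criterion [10], $\kappa(\mathcal A)$ is the least weight of a set $C\subseteq\mathcal U$ such that $S\cup C$ d-separates $X$ and $Y$. Hence, under Assumption 1, the separating-set bound is asymptotically tight at order zero, up to the trivial cap $\mu$. At positive orders, each unit of weight outside the cut incurs the penalty $\lambda$.

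**Definition 4.** The *distance* $d=d(X,Y\mid S)$ is the least cost of an active connecting set, or $\infty$ if there is none.

**Corollary 1.** Under UGM, if all variables have $n$ states and $d<\infty$, then $G_r(X,Y\mid s)/\log n\to(1-\lambda d)_+$ for every $0\le r<1$.

Indeed, Assumption 1(a) holds, connecting sets have capacity at least $1$, and all other sets have capacity $0$.

The table gives further examples. In each, $S=\emptyset$, the variables $X,Y$ have $n$ states, and every hidden variable has weight $w$.

| Graph | $\lim G_r(X,Y)/\log n$ for $0\le r<1$ |
|---|---|
| $X\to Y$ | $1$ |
| $X\to Y$ and $X\leftarrow U\to Y$ | $(1-\lambda w)_+$ |
| $X\leftarrow U\to Y$ | $\min\{1-\lambda w,\ w\}_+$ |
| $X\to U_1\to\dots\to U_j\to Y$ | $\min\{1-\lambda jw,\ w-\lambda(j-1)w\}_+$ |

In the last row, order zero does not depend on the length of the chain. Small positive orders reveal it.

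## 3 Quantifying d-Separation via Common Entropy

By [10], $d=\infty$ exactly when $S$ d-separates $X$ and $Y$. At the other extreme, $d=0$ exactly when some family satisfies $\{X,Y\}\subseteq F_v\subseteq S\cup\{X,Y\}$. The next theorem does not need Assumption 1.

**Theorem 2.** Under UGM, for any graph and any positive weights:

1. If $d=0$, then $G_r(X,Y\mid s)=(\mu+o(1))\log n$ for every $r\in[0,\infty]$.
2. If $0<d<\infty$, then $I(X;Y\mid S=s)=n^{-d+o(1)}$, and $G_r(X,Y\mid s)=n^{-d/2+o(1)}$ for every $r\in[1,\infty]$.

The proof is in Section A.6. The theorem shows both a strength and a limitation of Shannon common entropy in this regime. For weak dependences it is about the square root of mutual information, and so is much larger. On the other hand, for $S=\emptyset$ it is comparable to the marginal entropies only when one of $X,Y$ is the sole parent of the other. The scaling conjectured in [8] therefore appears for the direct graph, but not once the effect has an additional parent of positive weight. Theorem 1 shows how lower Rényi orders retain a logarithmic signal in such cases.

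## 4 Entropic Discovery of the Full Causal Graph

Let $\mathcal V=\mathcal O\cup\mathcal L$, where $\mathcal O$ is observed and $\mathcal L$ is latent. We choose a tolerance at which the effect of a summed-out observed variable is negligible, but the effect of a simple confounder is not. Common entropy then reveals the observed families.

**Algorithm 1 (FamilySearch).** *Input:* the distribution of $\mathcal O$, and $\tau\in(0,1)$.

1. For each observed pair $X,Y$ and each $S\subseteq\mathcal O\setminus\{X,Y\}$, let $s$ be the first configuration of $S$. Mark $S\cup\{X,Y\}$ for this pair if $G_0^{\,n^{-\tau}}(X,Y\mid s)\ge\tau\log n$.
2. For each pair, put its inclusion-minimal marked sets into a collection $\mathcal F$.
3. For each $v\in\mathcal O$, add $\{v\}$ to $\mathcal F$ if $\chi_v:=n\sum_{x_v}(p(x_v)-1/n)^2\ge n^{-\tau}$.
4. Start with all observed vertices unfinished. While some $F\in\mathcal F$ has exactly one unfinished vertex $v$, output $F\setminus\{v\}$ as its observed parents and declare $v$ finished.

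**Theorem 3.** Assume UGM. Suppose every observed variable has $n$ states, the latent variables have no parents, and $w(\mathcal L)<\tau<1$. Then, with high probability, Algorithm 1 returns the directed graph that $D$ induces on $\mathcal O$.

The proof is in Section A.7 and does not use Assumption 1. The confounders may have arbitrary sets of children. Orientation beyond the Markov equivalence class is possible because uniform priors distinguish Markov equivalent graphs [11]. The theorem concerns identifiability from the exact distribution; we make no claim about computational efficiency.

## 5 Conclusions

For uniformly random mechanisms and polynomially growing alphabets, we expressed Rényi common entropy through the costs and capacities of sets of mechanisms. The orders $r\geq1$ are determined for all graphs and positive weights. The orders $r<1$, together with their tradeoff curves, are determined under Assumption 1.

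We have not proved Theorem 1 without that assumption, and we do not claim that its formula persists. When several small variables attach to $X$ through different mechanisms, the joint distribution involves entrywise products of random low-rank matrices. These can have too few random parameters for our counting argument, and their nonnegative factorizations can compete for the same probability mass.

## A Appendix

### A.1 Detailed Background

For nonnegative quantities, $a\lesssim b$ means that for every $\eta>0$ we have $a\le n^\eta b$ with high probability. We write $\operatorname{avg}$ for a uniform average over states, and $\mathbb E$ for expectation over the random mechanisms.

Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ of functions are taken with respect to $\operatorname{avg}$. Matrices act as operators between these $L^2$ spaces, so $(AB)(x,k)=\operatorname{avg}_yA(x,y)B(y,k)$. Then $\|A\|_2$ is the Hilbert–Schmidt norm. We write $\|A\|_{S_4}$ for the $\ell_4$ norm of the singular values, and $(a\otimes b)(x,y)=a(x)b(y)$.

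**Fact 1 (Carbery and Wright [12]).** Let $f$ be a polynomial of degree at most $k$ in a log-concave random vector, with $\mathbb E|f|>0$. For $q\geq1$ and $t>0$,

$$
(\mathbb E|f|^q)^{1/q}\le C_{k,q}\,\mathbb E|f|,\qquad \mathbb P\big(|f|\le t\,\mathbb E|f|\big)\le C_k\,t^{1/k}.
$$

The constants do not depend on the dimension.

UGM is uniform on a product of simplices, so Fact 1 applies to it.

Let $\theta_v=n_v\,p(x_v\mid pa_v)$ be the rescaled table of $v$. We realize it as $\theta_v=E_v/\bar E_v$. Here $E_v$ has independent standard exponential entries, and $\bar E_v$ is their average over $x_v$. The table $\bar E_v$ is independent of $\theta_v$. With high probability all its entries lie in $[1/2,2]$. Primes denote independent copies, and we put

$$
\xi_v=\theta_v-1,\qquad \zeta_v=\theta_v-\theta_v'.
$$

Both tables average to zero over $x_v$.

Freeze the coordinates in $S$ at $s$. Then $p(x,y\mid s)$ is proportional to

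$$
P(x,y)=\operatorname{avg}_{x_{\mathcal U}}\prod_{v\in\mathcal A}\theta_v=\sum_{T\subseteq\mathcal A}M_T(x,y),\qquad M_T=\operatorname{avg}_{x_{\mathcal U}}\prod_{v\in T}\xi_v. \tag{1}
$$

If $T$ is not active, some averaged coordinate $x_v$ occurs only in $\xi_v$, so $M_T=0$. The same holds when any of the tables are replaced by $\zeta$'s.

The normalizing constant $\|P\|_1$ is a nonnegative polynomial of mean one. By Fact 1 and Markov's inequality, $1\lesssim\|P\|_1\lesssim1$.

### A.2 Detailed Related Work

**Common entropy.** Kumar, Li and El Gamal [9] introduced $G_1$ and studied binary pairs. The Rényi version appears in [8], and also in the work of Yu and Tan [13], who relate it to a generalized nonnegative rank. Computing $G_1$ is NP-hard in the worst case [14].

**Rank and entropy constraints.** Trek separation [2] characterizes generic ranks in Gaussian models. Rank tests for discrete mixtures appear in [3, 4], and [4] uses them to recover a Markov equivalence class under a global confounder. The inequalities in [5, 6] hold for all mechanisms. Our results give matching upper and lower bounds, but for random mechanisms.

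**Techniques.** The pairing calculation in Lemma 1 is the standard source of minimum cuts in random tensor networks [15, 16], and of vertex separators in norm bounds for graph matrices [17]. The counting of low-rank matrices follows Valiant's argument for rigidity [18]. The rounding in Lemma 5 is Maurey's empirical method [19]. Counting is used because a flat spectrum does not prevent low-rank approximation in $L^1$. The Walsh matrices are an example, as Malykhin [21] showed by building on [20].

### A.3 Estimates for Random Mechanisms

A *network* is specified by a set $T$ of vertices, a table $\xi_v$ or $\zeta_v$ for each $v\in T$, and a set $O$ of *open* coordinates. The coordinates in $S$ remain frozen. Let $J$ be the set of all other coordinates occurring in these tables. The value of the network is

$$
N(x_O)=n^{w(J)/2}\operatorname{avg}_{x_J}\prod_{v\in T}(\text{table of }v).
$$

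An open coordinate may be restricted to its first $n^{w'+o(1)}$ states. Its weight is then $w'$.

Two coordinates in $O\cup J$ are adjacent if they lie in a common family of $T$. Let $\operatorname{cut}(O_1,O_2)$ be the least weight of a subset of $O\cup J$ that meets every path from $O_1$ to $O_2$. This subset may contain endpoints, and one-vertex paths count.

**Lemma 1.** Every network satisfies the following.

(i) $\|N\|_\infty\lesssim1$, simultaneously for all values $s$.

(ii) If $N$ is viewed as a matrix through a partition $O=O_1\sqcup O_2$, then $\|N\|_{S_4}^4\lesssim n^{-\operatorname{cut}(O_1,O_2)}$.

(iii) For $f\in T$ and any deterministic finite set $\mathcal N$ in the unit ball of $L^2$,

$$
\max_{Q\in\mathcal N}|\langle N,Q\rangle|\lesssim\Big(\frac{\log(2|\mathcal N|)}{n^{\operatorname{cut}(F_f\setminus S,\,O)}}\Big)^{1/4}.
$$

*Proof.* The table $\Xi_v=E_v-E_v'$ has independent symmetric Laplace entries. We have $\xi_v=\mathbb E[\Xi_v\mid\theta_v]$ and $\zeta_v=\mathbb E[\Xi_v\mid\theta_v,\theta_v']$. A network is linear in each table, and different vertices have independent tables. Hence $N$ is a conditional expectation of the same network built from the $\Xi_v$. Each left side above is convex in $N$. By Jensen's and Markov's inequalities, it suffices to bound its expectation for the Laplace tables.

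(i) Only diagonal terms survive in the second moment of an entry, so this moment is $n^{o(1)}$. By Fact 1, every fixed moment is $n^{o(1)}$. The maximum of polynomially many entries therefore has expectation $n^{o(1)}$.

(ii) We have

$$
\|N\|_{S_4}^4=\operatorname{avg}_{a,a',b,b'}N(a,b)N(a,b')N(a',b)N(a',b').
$$

Expanding gives four copies of each coordinate. On $O_1$ the copies agree according to the pairing $12|34$, and on $O_2$ according to $13|24$.

The expected product of four entries of $\Xi_v$ lies in $[0,24]$. It vanishes unless the four indices agree in pairs. We may therefore fix one of the three pairings for each table, at the expense of a constant factor, and bound the fraction of index choices that respect these pairings.

Call a coordinate *conflicted* if two different pairings are imposed on it. In that case all four of its copies must coincide. A coordinate $j\in J$ contributes the fraction $n_j^{-2}$, or $n_j^{-3}$ if it is conflicted. An open coordinate contributes $1$, or $n_j^{-1}$ if it is conflicted.

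The normalization of $N$ cancels the factors $n_j^{-2}$ up to $n^{o(1)}$. The conflicted coordinates meet every path from $O_1$ to $O_2$, since the pairing must change along such a path. This proves (ii).

(iii) Condition on the other tables and write $N=\Lambda\Xi_f$. Give the domain of the linear map $\Lambda$ the ordinary Euclidean norm. For an independent copy $\Xi_f'$,

$$
\mathbb E\big[\langle\Lambda\Xi_f,\Lambda\Xi_f'\rangle^2\mid\Lambda\big]=4\|\Lambda\|_{S_4}^4 .
$$

This is again a four-copy expression. The pairing on $O$ is $12|34$, and the pairing on table $f$ is forced to be $13|24$. The calculation in (ii) gives

$$
\mathbb E\|\Lambda\|_{S_4}^4\le n^{-\operatorname{cut}(F_f\setminus S,O)+o(1)}.
$$

Split $\Lambda=\Lambda_{>t}+\Lambda_{\le t}$ according to its singular values. The first part contributes at most $\sqrt2\,\|\Lambda\|_{S_4}^2/t$ to the expected maximum, by the bound on its Hilbert–Schmidt norm.

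For the second part, condition on the absolute values of the entries of $\Xi_f$. Each $\langle\Lambda_{\le t}\Xi_f,Q\rangle$ is then a sum of independent signs whose coefficient vector has norm at most $t\|\Xi_f\|_\infty$. The expected maximum is thus $O\big(t\log n\sqrt{\log(2|\mathcal N|)}\big)$. Taking $t=\|\Lambda\|_{S_4}(\log(2|\mathcal N|))^{-1/4}$ proves (iii). ∎

In particular, $\|\theta_v\|_\infty\lesssim1$ and $\|M_T\|_\infty\lesssim n^{-c(T)/2}$.

**Lemma 2.** If $T$ is active and $J=U_T$, then $\mathbb E\|N\|_2^2=n^{o(1)}$ and $\|N\|_2\gtrsim1$.

*Proof.* Every vertex of $U_T$ is a parent of some member of $T$. Two different configurations of $U_T$ therefore select different parent configurations in some table. These give independent centered entries, so only diagonal terms survive in the second moment.

Each table entry has variance $(n_v-1)/(n_v+1)$, or twice that. This proves the first claim. Fact 1 applied to the polynomial $\|N\|_2^2$ proves the second. ∎

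**Factorization across a cut.** Suppose $\kappa=\kappa(T)<\infty$, and put $c=c(T)$. Let $C$ be a minimum separator in $\Gamma_T$, with configurations indexed by $k\in[K]$, so that $K=n^{\kappa+o(1)}$.

Let $A(x,k)$ be the network of those members of $T$ whose families meet the component of $X$ in $\Gamma_T-C$. Let $B(y,k)$ be the network of the remaining members. Their averaged coordinates partition $U_T\setminus C$. Hence

$$
M_T=n^{-(c-\kappa)/2}AB^*,\qquad (AB^*)(x,y)=\operatorname{avg}_kA(x,k)B(y,k). \tag{2}
$$

The same identity holds with $\zeta$ tables.

Next we isolate one term of (1). Call an active set *saturated* if every active proper superset has larger cost. Every active set lies in a saturated set with the same cost and at least the same capacity. For a saturated $T$, put

$$
\epsilon=n^{-c(T)/2},\qquad \Delta=\operatorname{avg}_{x_{\mathcal U}}\prod_{v\in T}\zeta_v .
$$

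**Lemma 3.** There is $\eta_0>0$, depending only on the weights, with the following property. Let $T$ be saturated, and let $\mathcal B$ be a set of matrices with $\mathbb P(P\in\mathcal B)\ge p_0$. With probability at least $p_0^{2^{|T|}}-o(1)$, the matrix $\Delta$ is a signed sum of $2^{|T|}$ members of $\mathcal B$, plus a matrix whose entries have absolute value at most $\epsilon n^{-\eta_0}$.

*Proof.* For $R\subseteq T$, let $P^R$ be $P$ with $\theta_v$ replaced by $\theta_v'$ for all $v\in R$. Apply the Cauchy–Schwarz inequality once for each $v\in T$. It shows that all the $P^R$ lie in $\mathcal B$ with probability at least $p_0^{2^{|T|}}$. Moreover,

$$
\sum_{R\subseteq T}(-1)^{|R|}P^R=\operatorname{avg}_{x_{\mathcal U}}\prod_{v\in T}\zeta_v\prod_{v\in\mathcal A\setminus T}(1+\xi_v).
$$

The right side is $\Delta$ plus terms indexed by active proper supersets of $T$. These have larger cost, so Lemma 1(i) bounds them as claimed. ∎

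Call an active connecting set $T$ *funneled* if there are $f,f'\in T$, with $X\in F_f$ and $Y\in F_{f'}$, such that both of the following collections of $X$–$Y$ paths in $\Gamma_T$ need weight at least $\min\{\mu,\kappa(T)\}$ to be blocked by a subset of $U_T$:

- the paths whose first edge lies in $F_f$;
- the paths whose last edge lies in $F_{f'}$.

An active set of infinite capacity is always funneled. The next lemma is our only use of Assumption 1.

**Lemma 4.** Under Assumption 1:

(i) Every active connecting set is funneled.

(ii) All active sets $T$ with $0<\kappa(T)=c(T)<\mu$ have the same $U_T$.

*Proof.* We may assume that $0<\kappa(T)<\infty$.

Suppose (a) holds. If some $X$–$Y$ path has all interior weights at least $\mu$, use the families of its first and last edges. Otherwise the unique vertex $u$ of weight less than $\mu$ lies on every path. Then $\kappa(T)=w_u$, and any path will do. In (ii), the condition $0<c(T)<\mu$ forces $U_T=\{u\}$.

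Suppose (b) holds. All edges at $X$ lie in one fixed family $F_f$, and all edges at $Y$ lie in one fixed family $F_{f'}$. This gives (i). Since $F_f\cap\mathcal U$ is a separator, $\kappa(T)=c(T)$ forces $U_T=F_f\cap\mathcal U$. This gives (ii). ∎

### A.4 Proof of Theorem 1: Upper Bound

By symmetry assume $w_X=\mu$, and write $g=g(r,\tau)$. Let $T_0=\{v\in\mathcal A:F_v\cap\mathcal U=\emptyset\}$. If a family of $T_0$ contains both $X$ and $Y$, then $g=\mu$ and $Z=X$ suffices. Otherwise

$$
P(x,y)=\phi(x)\psi(y)\,W(x,y),\qquad W=\sum_{T\subseteq\mathcal A\setminus T_0}M_T, \tag{3}
$$

where $\phi,\psi$ are positive and $\|\phi\|_\infty,\|\psi\|_\infty\lesssim1$. Every nonempty $T$ in this sum has positive cost, so $W=1+o(1)$ uniformly.

Let $W_\tau$ retain only the active terms with $c(T)<\tau$. Since $\tau$ is not a cost, there is $\eta>0$ such that, with high probability,

$$
\|W-W_\tau\|_\infty\le n^{-\tau/2-\eta}. \tag{4}
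$$

The *price* of a decomposition into nonzero nonnegative rank-one matrices $Q_i$ is $\sum_i\|Q_i\|_1^r$. We will decompose $W_\tau$ at price $\lesssim n^{(1-r)g}$.

**Step 1: signed terms.** For any functions $a,b$, with $a_-=(-a)_+$,

$$
a\otimes b+\|b\|_\infty\,|a|\otimes1=a_+\otimes(\|b\|_\infty+b)+a_-\otimes(\|b\|_\infty-b). \tag{5}
$$

Suppose $M_T=\sum_i a_i\otimes b_i$. Call $\ell(x)=\sum_i|a_i(x)|\,\|b_i\|_\infty$ the *load* of this representation. By (5), $M_T+\ell\otimes1$ has a nonnegative decomposition of price $O\big(\sum_i(\|a_i\|_1\|b_i\|_\infty)^r\big)$.

We can represent $M_T$ row by row, or across a cut by (2). Lemma 1(i) gives the following bounds, up to factors $n^{o(1)}$.

| Representation | Number of terms | Load | Price |
|---|---|---|---|
| rows | $n^{\mu}$ | $n^{-c/2}$ | $n^{(1-r)(\mu-\lambda c)}$ |
| cut | $n^{\kappa}$ | $n^{-(c-\kappa)/2}$ | $n^{(1-r)((1+\lambda)\kappa-\lambda c)}$ |

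For each nonempty $T$ in $W_\tau$, use rows if $\mu\le(1+\lambda)\kappa(T)$, and use the cut otherwise. Each price is then $\lesssim n^{(1-r)g}$.

The load is polynomially small unless we use the cut and $\kappa(T)=c(T)$. Call such a set *tight*. If there are no tight sets, subtract all the loads from the term $M_\emptyset=1$. What remains of that term is a nonnegative function of $x$, of price at most one. This completes the decomposition in that case.

**Step 2: tight sets.** By Lemma 4(ii), all tight sets have the same $U_T=C_0$. Put $c_0=w(C_0)$. Then $c_0<\tau$. Also $g\ge c_0$, because a tight set has value $c_0$. Let

$$
T_1=\{v\in\mathcal A\setminus T_0:F_v\cap\mathcal U\subseteq C_0\}.
$$

This set contains every tight set and has cost $c_0$. It is active, because every vertex of $C_0$ has a child in any tight set.

If a family of $T_1$ contains both $X$ and $Y$, then $g\ge\mu-\lambda c_0$. We can then use rows for the tight sets as well, and Step 1 applies.

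Otherwise, index the configurations of $C_0$ by $k\in[K]$ and write

$$
W_1:=\sum_{T\subseteq T_1}M_T=\operatorname{avg}_k\,\phi_k\otimes\psi_k .
$$

Here $\phi_k$ is the product of the $\theta_v$, $v\in T_1$, whose families contain $X$. The function $\psi_k$ is the product of the others.

Fix $\beta=n^{-\delta}$, with $\delta>0$ so small that the total load of the sets that are not tight is at most $\beta/4$ with high probability. We show that the constant $\beta/4$ can be removed from $W_1$.

Put $L=\max_k\|\psi_k\|_\infty\lesssim1$ and $e_k=(\beta-\phi_k)_+$. Then

$$
\phi_k\otimes\psi_k=(\phi_k-\beta)_+\otimes\psi_k+e_k\otimes(L-\psi_k)+\beta\,1\otimes\psi_k-L\,e_k\otimes1. \tag{6}
$$

Expanding as in (1) gives $\operatorname{avg}_k\psi_k=1+o(1)$ uniformly in $y$.

If $\phi_k(x)<\beta$, then one of its factors is below $\beta^{1/|\mathcal V|}$, and the corresponding exponential entry is below twice that number. For fixed $x$, each factor ranges uniformly over a slice of polynomial size as $k$ varies. By Hoeffding's inequality, the fraction of such $k$ is at most $n^{-\delta'}$ for some $\delta'>0$, simultaneously for all $x$, with high probability. Hence $L\operatorname{avg}_ke_k\le\beta/4$.

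The average over $k$ of the last two terms of (6) is therefore

$$
\beta\big(\operatorname{avg}_k\psi_k(y)-\tfrac12\big)+\big(\tfrac\beta4-L\operatorname{avg}_ke_k(x)\big)+\tfrac\beta4,
$$

and all three summands are nonnegative. Thus $W_1-\beta/4$ is a sum of at most $2K+2$ nonnegative rank-one matrices of total $L^1$ norm at most two. By concavity, its price is $O(K^{1-r})\lesssim n^{(1-r)g}$. The remaining constant $\beta/4$ absorbs the loads of all sets $T\not\subseteq T_1$, as in Step 1.

**Step 3: the latent variable.** Multiply the decomposition by $\phi(x)\psi(y)$ and normalize. Since $\|P\|_1\gtrsim1$, we obtain a law $q(z)q(x\mid z)q(y\mid z)$ with $\sum_zq(z)^r\lesssim n^{(1-r)g}$. By (4),

$$
p(x,y\mid s)/q(x,y)=1+O(n^{-\tau/2-\eta}).
$$

Define $Z$ by the joint law $\tilde p=p(x,y\mid s)\,q(z\mid x,y)$. With high probability,

$$
I_{\tilde p}(X;Y\mid Z)\le D_{\rm KL}(\tilde p\,\|\,q)=D_{\rm KL}\big(p(\cdot,\cdot\mid s)\,\|\,q(\cdot,\cdot)\big)\le n^{-\tau}.
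$$

The last step bounds relative entropy by $\chi^2$ divergence. Also $\tilde p(z)\le2q(z)$, so $H_r(Z)\le(g+o(1))\log n$. ∎

### A.5 Proof of Theorem 1: Lower Bound

If $g(r,\tau)>0$, the maximum is attained by a saturated connecting set. By Lemma 4(i), it suffices to prove the following statement, which does not itself use Assumption 1.

**Proposition 1.** Let $0\le r<1$, and let $T$ be saturated, connecting and funneled, with $c(T)<\tau$. For every $\delta>0$, with high probability,

$$
G_r^{\,n^{-\tau}}(X,Y\mid s)\ge(\operatorname{val}(T)-\delta)\log n.
$$

Write $c=c(T)$, $\kappa=\kappa(T)$ and $\epsilon=n^{-c/2}$. We may assume $\delta<\operatorname{val}(T)$. Suppose the inequality fails with probability bounded away from zero along a subsequence.

#### A.5.1 From low entropy to a matrix decomposition

Take a latent $Z$ that witnesses the failure. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its probabilities. By Pinsker's inequality,

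$$
P/\|P\|_1=\sum_i\sigma_i\,a_i\otimes b_i+E,\qquad \|a_i\|_1=\|b_i\|_1=1,\qquad\|E\|_1\le\sqrt2\,n^{-\tau/2}.
$$

For $r>0$, put $\nu=\sum_i\sigma_i^r$. Since $\sigma_i\le(\nu/i)^{1/r}$, for every $R\geq1$ we have

$$
\sum_{i>R}\sigma_i\le\nu\,(\nu/R)^{(1-r)/r}\le\big(n^{\operatorname{val}(T)-\delta}/R\big)^{1/(2\lambda)}.
$$

The tail beyond $n^{\mu-\delta/2}$ is therefore at most $\epsilon\, n^{-\delta/(4\lambda)}$. If $\kappa<\infty$, the tail beyond $n^{\kappa-\delta/2}$ is at most $\epsilon\, n^{\kappa/2-\delta/(4\lambda)}$. For $r=0$, both tails vanish.

Split the sum at these indices, use $\|P\|_1\lesssim1$, and apply Lemma 3. For every sufficiently small fixed $\eta>0$, the following holds with probability bounded away from zero:

$$
\Delta=\Delta_1+\Delta_2+\Delta_3,\qquad \|\Delta_3\|_1\le\epsilon n^{-\eta}. \tag{7}
$$

The first two parts depend on the capacity.

- If $\kappa\ge\mu$, then $\operatorname{rank}\Delta_1\le n^{\mu-\eta}$ and $\Delta_2=0$.
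- If $\kappa<\mu$, then $\operatorname{rank}\Delta_1\le n^{\kappa-\eta}$. Also $\Delta_2=\sum_{i\le R}a_i\otimes b_i$ for new functions $a_i,b_i$, with $R\le n^{\mu-\eta}$ and $\sum_i\|a_i\|_1\|b_i\|_1\le\epsilon n^{\kappa/2-\eta}$.

We show in each case that (7) has probability $o(1)$.

#### A.5.2 The case $\kappa\ge\mu$

By symmetry assume $w_X\ge w_Y=\mu$. Consider the network $N=\Delta/\epsilon$ with open coordinates $X,Y$. Let $f$ be as in the definition of a funneled set. A cut from $F_f\setminus S$ to $\{X,Y\}$ contains $X$. It also contains $Y$, or else blocks every $X$–$Y$ path whose first edge lies in $F_f$. Its weight is therefore at least $w_X+\mu$.

With high probability $\|N\|_\infty\le n^{\eta/2}$. In that event, (7) implies that the entries of $\Delta_1/\epsilon$ are polynomially bounded. Rounding singular value decompositions gives a deterministic net for such matrices of rank at most $n^{\mu-\eta}$. It has entrywise accuracy $n^{-\eta}$ and size at most $\exp(n^{w_X+\mu-\eta+o(1)})$. Clip the entries of every net point to $[-n^{\eta/2},n^{\eta/2}]$.

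If (7) holds, some clipped point $Q$ satisfies $\|N-Q\|_1\le2n^{-\eta}$. Hence $\|N-Q\|_2\le2n^{-\eta/4}$. Apply Lemma 1(iii) to the normalized nonzero clipped points. It gives

$$
\|N\|_2\le\big|\langle N,Q/\|Q\|_2\rangle\big|+\|N-Q\|_2\lesssim n^{-\eta/4},
$$

where the first term is omitted if $Q=0$. This contradicts Lemma 2.

#### A.5.3 The case $\kappa<\mu$

Here $\Delta_2$ can have a much larger $L^1$ norm than $\Delta$, and a much larger rank. We first show that one side of the cut is nearly orthogonal to every suitably sparse expansion. We then use this on both sides.

For a matrix $E$ on $[m]\times[K]$, put $\|E\|_{1,2}=\operatorname{avg}_x\|E(x,\cdot)\|_2$. Call a matrix $Q$ on this set *$\alpha$-thin* if $\|Q\|_2\le1$ and $Q=\sum_{i\le R}a_i\otimes h_i+E$, where

$$
R\le mn^{-\alpha},\qquad \sum_i\|a_i\|_1\|h_i\|_2\le\sqrt K\,n^{-\alpha},\qquad \|E\|_{1,2}\le n^{-\alpha}.
$$

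**Lemma 5.** Let $N$ be a network viewed as a matrix on $[m]\times[K]$. Suppose one of its tables $f$ satisfies $n^{\operatorname{cut}(F_f\setminus S,O)}\ge mKn^{-o(1)}$. For fixed $\alpha>0$ with $m\geq n^\alpha$,

$$
\sup\{\langle N,Q\rangle:Q\text{ is }\alpha\text{-thin}\}\lesssim n^{-\alpha/4}.
$$

*Proof.* Normalize $\|h_i\|_2=1$. Round each $a_i(x)$ to a neighboring multiple of $K^{-1/2}$, independently and without bias. Its variance is at most $K^{-1/2}|a_i(x)|$. The expected squared $L^2$ error in $\sum_i a_i\otimes h_i$ is therefore at most $n^{-\alpha}$.

The absolute values of the resulting integer multipliers have expected sum at most $mKn^{-\alpha}$. By Markov's inequality, some rounding meets both bounds up to a factor of three.

There are at most $(2mR+1)^{3mKn^{-\alpha}}$ possible arrays of multipliers. Rounding all the $h_i$ to a sufficiently fine inverse-polynomial net leaves $\exp(O(RK\log n))$ possibilities for them.

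Thus the $\alpha$-thin matrices are covered by $\exp(mKn^{-\alpha+o(1)})$ balls of radius $O(n^{-\alpha/2})$ in $\|\cdot\|_{1,2}$. After doubling the radius, we may take the centers to be thin, so that they lie in the unit ball of $L^2$. These centers are deterministic. If $Q_0$ is the center nearest to $Q$, Lemma 1(i) and (iii) give

$$
\langle N,Q\rangle\le|\langle N,Q_0\rangle|+\|N\|_\infty\|Q-Q_0\|_{1,2}\lesssim n^{-\alpha/4}. \qquad\blacksquare
$$

**Step 1: restrict the columns.** Decrease $\eta$ so that $\mu-\eta>\kappa$, and put $m=\lfloor n^{\mu-\eta/2}\rfloor$. Restrict (7) to a uniformly random set of $m$ states of $Y$. With conditional probability at least $1/2$, both $L^1$ bounds survive up to a factor of four. The states of $Y$ are exchangeable. We may therefore assume that (7), with these factors, holds on the first $m$ states with probability bounded away from zero. From now on $y\in[m]$.

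Multiply $\Delta$ and its three parts by $n^{(c-\kappa)/2}$, and keep their names. By (2), $\Delta=AB^*$ with $K=n^{\kappa+o(1)}$. Normalize $\|b_i\|_1=1$, discarding zero terms. Then

$$
\operatorname{rank}\Delta_1\lesssim Kn^{-\eta},\qquad\sum_i\|a_i\|_1\lesssim n^{-\eta},\qquad\|\Delta_3\|_1\lesssim K^{-1/2}n^{-\eta}. \tag{8}
$$

Consider any $X$–$Y$ path in $\Gamma_T$. Its segment up to its first vertex in $C$ lies in the network $A$. Its segment from its last vertex in $C$ lies in the network $B$. So every cut from $X$ to $C$ in $A$, or from $Y$ to $C$ in $B$, has weight at least $\kappa$. Lemmas 1 and 2 give

$$
\|A\|_{S_4},\|B\|_{S_4}\lesssim K^{-1/4},\qquad\|\Delta\|_{S_4}\lesssim K^{-3/4},\qquad K^{-1}\lesssim\|\Delta\|_2^2\lesssim K^{-1}. \tag{9}
$$

A cut in $A$ from $F_f\setminus S$ to $\{X\}\cup C$ contains $X$. Its other vertices block every $X$–$Y$ path whose first edge lies in $F_f$. Since $T$ is funneled, the cut has weight at least $w_X+\kappa$. Thus Lemma 5 applies to $A$. Using $f'$, it applies to $B$ as well.

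Put $\alpha=\eta/30$. The estimates below hold on a high-probability event that does not depend on the choice of decomposition.

**Step 2: modify $B$ so that it has small correlation with every $b_i$.** Let $\mathcal C$ be the closed convex set of matrices $H$ on $[m]\times[K]$ such that

$$
\max_y\|H(y,\cdot)\|_2\le n^{2\alpha},\qquad\max_i\big\|\operatorname{avg}_yb_i(y)H(y,\cdot)\big\|_2\le K^{-1/2}n^{2\alpha}.
$$

This set is $n^{2\alpha}$ times the polar of

$$
\mathcal D=\operatorname{conv}\Big(\{E:\|E\|_{1,2}\le1\}\cup\{\sqrt K\,b_i\otimes h:i\le R,\ \|h\|_2\le1\}\Big).
$$

Let $H$ be the point of $\mathcal C$ nearest to $B$ in $L^2$. We claim that

$$
\|B-H\|_2\lesssim n^{-\alpha/4}. \tag{10}
$$

Suppose $H\ne B$, and put $Q=(B-H)/\|B-H\|_2$. For every $H'\in\mathcal C$, the nearest-point property gives

$$
\langle Q,H'\rangle\le\langle Q,H\rangle\le\langle Q,B\rangle\le\|B\|_2\le n^\alpha.
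$$

By the bipolar theorem, $Q\in n^{-\alpha}\mathcal D$. Since $R\le mn^{-\alpha}$, the matrix $Q$ is $\alpha$-thin. Taking $H'=0$ shows that $\langle Q,H\rangle\ge0$. Hence $\|B-H\|_2\le\langle Q,B\rangle$, and Lemma 5 for $B$ proves (10).

**Step 3: remove the low-rank part.** Let $\Delta_{\rm top}$ be the part of the singular value decomposition of $\Delta$ with singular values above $n^\alpha/K$. By (9), its rank is $\lesssim Kn^{-2\alpha}$.

Let $\Pi$ be the orthogonal projection in $L^2([K])$ onto the orthogonal complement of $\ker(\Delta_1H)\cap\ker(\Delta_{\rm top}H)$. Then $\operatorname{rank}\Pi\lesssim Kn^{-2\alpha}$. Put $\tilde H=H(\mathrm{Id}-\Pi)$.

The projection contracts every norm in the definition of $\mathcal C$, so $\tilde H\in\mathcal C$. By construction, $\Delta_1\tilde H=\Delta_{\rm top}\tilde H=0$. By (9) and (10),

$$
\|B-\tilde H\|_2\le\|B-H\|_2+\|B\|_{S_4}(\operatorname{rank}\Pi)^{1/4}\lesssim n^{-\alpha/4}.
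$$

**Step 4: the contradiction.** Put $Q=K\Delta\tilde H$, a matrix on $[n_X]\times[K]$. We have $\langle A,\Delta B\rangle=\|\Delta\|_2^2$. Hölder's inequality for Schatten norms and (9) give

$$
\langle A,Q\rangle\ge K\|\Delta\|_2^2-K\|A\|_{S_4}\|\Delta\|_{S_4}\|B-\tilde H\|_2\gtrsim1. \tag{11}
$$

Since $\Delta_{\rm top}\tilde H=0$, we have $\|Q\|_2\le n^\alpha\|\tilde H\|_2\lesssim n^\alpha$. Since $\Delta_1\tilde H=0$,

$$
Q=\sum_{i\le R}a_i\otimes\big(K\operatorname{avg}_yb_i(y)\tilde H(y,\cdot)\big)+\sum_{y\le m}\frac Km\,\Delta_3(\cdot,y)\otimes\tilde H(y,\cdot).
$$

This expansion has $R+m\le n_Xn^{-\eta/3}$ terms. By (8) and $\tilde H\in\mathcal C$, the sum of the products of the $L^1$ and $L^2$ norms of their factors is $\lesssim\sqrt K\,n^{2\alpha-\eta}$.

Hence $n^{-2\alpha}Q$ is $(\eta/3)$-thin. Lemma 5 for $A$ gives

$$
\langle A,Q\rangle\lesssim n^{2\alpha-\eta/12}=n^{-\eta/60}.
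$$

This contradicts (11). Proposition 1 and Theorem 1 follow. ∎

### A.6 Proof of Theorem 2

Let $\rho=P/\|P\|_1$ be the density of $p(x,y\mid s)$ with respect to the uniform distribution. Recall that $H_r$ is nonincreasing in $r$.

**The case $d=0$.** The upper bound follows by taking $Z=X$ or $Z=Y$. For the lower bound, choose $v$ with $\{X,Y\}\subseteq F_v\subseteq S\cup\{X,Y\}$. Then $\rho(x,y)\le L\,E_v(x,y)$ for all $x,y$, with $L\lesssim1$.

For a fixed rectangle $I\times J$, the variable $|I||J|\min_{I\times J}E_v$ is standard exponential. There are at most $2^{n_X+n_Y}$ rectangles. With high probability, all these variables are therefore at most $n_X+n_Y$.

Suppose $Z$ makes $X$ and $Y$ independent. Each state of $Z$ gives nonnegative $a,b$ with $a\otimes b\le\rho$, and its probability is $\|a\|_1\|b\|_1$. Sort the entries of $a$ and $b$ in decreasing order. The rectangle formed by the first $i$ rows and $j$ columns gives

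$$
a_ib_j\le L(n_X+n_Y)/(ij).
$$

Summing over $i,j$ and dividing by $n_Xn_Y$ gives $\|a\|_1\|b\|_1\lesssim n^{-\mu}$. Hence $G_\infty\ge(\mu-o(1))\log n$, which proves part 1.

**Upper bounds for $0<d<\infty$.** The factorization (3) holds. We claim that, uniformly in $x,x',y,y'$ and $s$,

$$
|W(x,y)W(x',y')-W(x,y')W(x',y)|\lesssim n^{-d/2}. \tag{12}
$$

Expand both products over pairs $T,T'\subseteq\mathcal A\setminus T_0$.

First consider the pairs for which $T\cup T'$ is not connecting. Write $T=T^1\sqcup T^2$ and $T'=T'^1\sqcup T'^2$. The second parts consist of the members whose families meet the component of $Y$ in $\Gamma_{T\cup T'}$. The first and second parts use disjoint averaged coordinates. The first parts do not involve $y$, and the second parts do not involve $x$. Hence

$$
M_T(x,y)M_{T'}(x',y')=M_{T^1\cup T'^2}(x,y')\,M_{T'^1\cup T^2}(x',y).
$$

Exchanging the second parts preserves the union, so it is an involution. All these terms cancel.

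In every other nonzero term, $T\cup T'$ is active and connecting. Thus $c(T)+c(T')\ge d$, and Lemma 1(i) proves (12).

Take $x'=y'=1$ in (12) and recall that $W=1+o(1)$. It follows that $\rho$ is within a factor $1+O(\beta)$ of a product density, for some $\beta\lesssim n^{-d/2}$. The same is then true of $\rho_0$, the product of the marginals of $\rho$. After enlarging $\beta$ by a constant factor,

$$
|\rho/\rho_0-1|\le\beta\lesssim n^{-d/2}. \tag{13}
$$

This gives $I(X;Y\mid S=s)\le\beta^2\lesssim n^{-d}$, simultaneously for all $s$.

Now give one state of $Z$ the component $(1-\beta)\rho_0$, and split the nonnegative remainder by rows. With $h$ the binary entropy, this yields

$$
G_1\le h(\beta)+\beta\log n_X\lesssim n^{-d/2}.
$$

**Lower bounds for $0<d<\infty$.** Choose a saturated connecting set $T$ of cost $d$, and put $\epsilon=n^{-d/2}$. We claim that $\|\rho-\rho_0\|_1\gtrsim\epsilon$.

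Suppose instead that $\|\rho-\rho_0\|_1\le\epsilon n^{-\eta}$ with probability bounded away from zero along a subsequence. By (13) and $\|\rho\|_\infty\lesssim1$, we have $\|\rho-\rho_0\|_\infty\lesssim\epsilon$. So on that event $P$ is within $\epsilon n^{-\eta/3}$ of a rank-one matrix in $L^2$, apart from probability $o(1)$.

By Lemma 3, with probability bounded away from zero, $\Delta$ is then within $\epsilon n^{-\eta'}$ in $L^2$ of a matrix of rank at most $2^{|T|}$, for some $\eta'>0$. By Lemma 1(ii), every singular value of $\Delta$ is $\lesssim\epsilon n^{-\min\{\mu,\kappa(T)\}/4}$, and $\kappa(T)>0$. Together these bounds make $\|\Delta\|_2$ polynomially smaller than $\epsilon$. This contradicts Lemma 2 and proves the claim.

Pinsker's inequality now gives $I(X;Y\mid S=s)\gtrsim n^{-d}$.

Finally, suppose $Z$ makes $X,Y$ independent and has largest probability $1-t$. Then $\rho$ is within $2t$ of a product density in $L^1$, and hence within $6t$ of $\rho_0$. Therefore $H_\infty(Z)\ge t\gtrsim n^{-d/2}$. This proves part 2. ∎

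### A.7 Proof of Theorem 3

Call $(X,Y,S)$ *covered* if some $v\in\mathcal O$ satisfies $\{X,Y\}\subseteq F_v\cap\mathcal O\subseteq S\cup\{X,Y\}$. We first show that, with high probability, line 1 marks exactly the covered triples. There are only finitely many triples.

Suppose the triple is covered by $v$. Then $\{v\}$ is active, has infinite capacity, and has cost at most $w(\mathcal L)<\tau$. A saturated superset of the same cost also has infinite capacity, so it is funneled. Proposition 1 gives $G_0^{\,n^{-\tau}}\ge(1-o(1))\log n$, and the triple is marked.

Suppose the triple is not covered. Then $d(X,Y\mid S\cup\mathcal L)>0$. Every variable summed out under this conditioning has weight one, so this distance is at least one. The uniform bound (13) gives $I(X;Y\mid\mathcal L,S=s)\lesssim n^{-1}$; if the distance is infinite, this information is zero. Taking $Z$ to be the vector of latent variables gives $G_0^{\,n^{-\tau}}\le(w(\mathcal L)+o(1))\log n$. The triple is not marked.

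Every set collected in line 2 is therefore an observed family $F_v\cap\mathcal O$. Conversely, suppose $v$ has an observed parent $u$. Any other family containing $v$ also contains a child of $v$, which is observed and lies outside $F_v$. Thus $F_v\cap\mathcal O$ is a minimal marked set for the pair $u,v$. Line 2 finds exactly the observed families of size at least two.

For line 3, expand $n\,p(x_v)-1$ as in (1), with all proper ancestors of $v$ summed out. Every nonempty active set contains $v$, because its last vertex in a topological order cannot be summed out.

- If $v$ has an observed parent, every such set has cost at least one. Lemma 1(i) gives $\chi_v\lesssim n^{-1}$.
- Otherwise, $\{v\}$ has cost at most $w(\mathcal L)$. Distinct terms of the expansion are uncorrelated, so Lemma 2 gives $\mathbb E\chi_v\ge n^{-w(\mathcal L)-o(1)}$. Fact 1 then gives $\chi_v\gtrsim n^{-w(\mathcal L)}$.

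Hence $\mathcal F=\{F_v\cap\mathcal O:v\in\mathcal O\}$ with high probability.

In line 4, assume inductively that the finished vertices have the correct parents, and that those parents are finished. The observed family of a finished vertex then has no unfinished member. So if $F_v\cap\mathcal O$ has exactly one unfinished member, that member is $v$, and it receives the correct parents. The earliest unfinished vertex in a topological order always provides such a family. The algorithm therefore finishes every vertex and returns the correct graph. ∎
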